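# ON THE RIGIDITY OF THE IMPLICIT BIAS OF MOMENTUM FOR OVER-PARAMETERIZED ANALYTIC MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear regression, gradient descent (GD), heavy ball (HB) and Nesterov's method (NAG) converge to the same interpolator. For diagonal linear networks they do not. We determine where the boundary lies. We consider full-batch training with the square loss on $n\ge2$ samples, for any scalar real-analytic model with at least $n+3$ effective parameters. Our results concern *regular* training problems, namely those that can be deformed into an already fitted problem while both methods under comparison keep converging to stable interpolators. Every problem on which gradient flow reaches a nondegenerate interpolator is regular for small enough learning rates.

We prove a dichotomy. Either the model is a single linear or radial neuron, and all methods have the same limit on regular problems, or any two different choices of method, constant learning rate and momentum factor have different limits on almost every regular problem. In the second case, no fixed, eventually constant learning-rate schedule lets GD imitate momentum. For a network with a linear output layer on at least three independent features, the learned functions themselves differ as soon as the features depend on a trained parameter. The proofs treat the discrete algorithms exactly. They reduce equality of implicit biases to the classification of hypersurfaces with constant principal curvatures.

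## 1 INTRODUCTION

When a model has more parameters than samples, the training problem

$$\min_\beta L(\beta)\tag{1}$$

typically has a manifold of solutions. The rule by which an algorithm selects one of them is its *implicit bias*.

For linear regression this rule does not depend on the learning rate or on momentum (Gunasekar et al., 2018). Lyu & Zhu (2024) asked whether the same is true for deep networks. They showed that it fails for two-layer diagonal linear networks, working with continuous-time models of HB and NAG to first order in the learning rate. They left other architectures open. Their contrast between one and two layers suggests a classification problem:

**(Q):** *Exactly which models have an implicit bias that momentum leaves unchanged?*

There is also a reason to suspect that momentum adds nothing new. To first order in the learning rate, HB follows the same path as GD with a larger learning rate (Ghosh et al., 2023). An answer to (Q) should therefore compare momentum with every tuning of GD.

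**Our contribution.** We answer (Q) for scalar real-analytic models with at least $n+3$ effective parameters, trained with the square loss on $n\ge2$ samples. All comparisons are made on the regular problems of Definition 1.

- **Parameters.** Momentum leaves the implicit bias unchanged only for a single linear or radial neuron. For any other model, two different constant tunings of GD, HB or NAG disagree on almost every regular problem. So do a momentum method and GD with any fixed, eventually constant schedule (Theorem 1).
- **Predictions.** Suppose the model ends in a linear layer acting on at least three independent features. Then the learned functions differ, in the same sense, if and only if the features are trained (Theorem 2). The earlier layers may be any analytic map.
- **Size and direction.** Near interpolation, the leading difference is given by an explicit formula at every stable learning rate. In the setting of Theorem 2, it favors either method for half of all nearby teachers in the limit (Corollary 1). On average, HB lowers a log-determinant of the tangent kernel relative to GD with the same stability threshold (Corollary 2).

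**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 lists what remains open. The Appendix contains all proofs.

### RELATED WORKS

Gunasekar et al. (2018) proved that momentum does not affect linear regression by confining the iterates to an affine subspace. We reuse their argument for the easy half of Theorem 1. Boffi et al. (2020) study the implicit bias of a single neuron.

Effects of momentum have been established for particular models: a convolutional classifier (Jelassi & Li, 2022), diagonal linear networks (Lyu & Zhu, 2024; Papazov et al., 2024; Lyu et al., 2025), and a scalar ReLU network at large learning rates (Phunyaphibarn et al., 2023). Modified equations apply to general models, but control trajectories over bounded time intervals (Kovachki & Stuart, 2021; Ghosh et al., 2023; Lyu et al., 2025). Marcotte et al. (2024) and Yi & You (2026) determine which conservation laws survive momentum and discretization.

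We borrow two ideas. The first is to differentiate the map from initialization to limit point (Falconer, 1983; Li et al., 2022). The second is that displacement normal to a manifold of minima drives motion along the gradient of the sharpness (Damian et al., 2023; MacDonald & Vidal, 2026). The one geometric theorem that we use without proof is due to Levi-Civita and Segre, and is stated in Appendix C.2.

## 2 PRELIMINARIES

**Notations.** The parameter is $\beta\in\mathbb R^D$, and $\nabla$ denotes the gradient in $\beta$. Inputs range over a connected open set $\mathcal X\subset\mathbb R^d$. The equation $v_1\wedge\dots\wedge v_j=0$ means that the vectors are linearly dependent. "Almost every" refers to Lebesgue measure. We often use the fact that a nonzero analytic function on a connected open set has a null, nowhere dense zero set.

**Heavy ball and Nesterov's method.** We study the iteration

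$$p_{k+1}=\mu p_k-\eta_k\nabla L(\beta_k+\nu p_k),\qquad \beta_{k+1}=\beta_k+p_{k+1},\qquad p_0=0.\tag{2}$$

A *method* is one of the following:

- HB, with $0<\mu<1$, $\nu=0$ and constant $\eta_k=\eta>0$;
- NAG, with $0<\mu<1$, $\nu=\mu$ and constant $\eta_k=\eta>0$;
- GD, with $\mu=\nu=0$ and any positive schedule that equals some $\eta$ for all large $k$.

Two methods are *distinct* if they are not identical, except that we compare two versions of GD only when both have constant learning rates. The stability threshold of a method is

$$\Lambda=\frac{2(1+\mu)}{\eta(1+2\nu)}.$$

**Analytic models.** A model is a real-analytic function $f(x;\beta)$ on $\mathcal X\times\mathbb R^D$. This covers networks built from linear layers, products, tanh, softplus, GELU, softmax attention, and normalization layers with a positive stabilizing constant. It does not cover ReLU. We write

$$\phi(x)=\nabla f(x;\beta),\qquad \Theta(x,x')=\phi(x)^T\phi(x'),\qquad V_\beta=\operatorname{span}\{\phi(x):x\in\mathcal X\}.$$

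The *number of effective parameters* is $m=\max_\beta\dim V_\beta$.

**Over-parameterized regression.** For inputs $X=(x_1,\dots,x_n)$ and labels $y\in\mathbb R^n$, put

$$R(\beta)=n^{-1/2}\big(f(x_i;\beta)-y_i\big)_{i\le n},\qquad L=\tfrac12\|R\|^2,\qquad J=\partial_\beta R,\qquad K=JJ^T.$$

When $K$ is invertible, $P=I-J^TK^{-1}J$ is the orthogonal projection onto $\ker J$. At an interpolator, $K$ and the Hessian of $L$ have the same nonzero eigenvalues. An interpolator is *stable* for a method if the spectrum of $K$ lies in $(0,\Lambda)$.

A *problem* is a triple $\pi=(X,y,\beta_0)$. It is *trivial* if $\beta_0$ already interpolates. We write $\Phi_A(\pi)$ for the limit of method $A$.

**Definition 1** (Regular problems). *A problem is regular for methods $A$ and $B$ if it can be joined to a trivial problem by a continuous path of problems, on each of which both methods converge to stable interpolators.*

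For example, a problem is regular if such convergence holds for all labels on the segment between the initial predictions and $y$. Regular problems need not start near an interpolator, as part (ii) below shows.

**Proposition 1** (Basic properties).

*(i) The problems on which a method $A$ converges to a stable interpolator form an open set, and $\Phi_A$ is analytic on it. In particular, the regular problems form an open set.*

*(ii) Fix the momentum factors of $A$ and $B$. Suppose that gradient flow on $\pi$ converges to an interpolator at which $K$ is invertible. Then there are $\bar\eta>0$ and a neighborhood of $\pi$ that consists of regular problems whenever all learning rates of both methods are at most $\bar\eta$.*

## 3 IMPLICIT BIAS OF HB AND NAG FOR ANALYTIC MODELS

We first describe the exceptional models. Section 3.1 gives the classification, Section 3.2 gives the expansion on which it rests, and Section 3.3 computes the dependence on hyper-parameters.

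**Definition 2** (Single neuron). *A model is a single neuron if there is an orthogonal projection $\Pi$, independent of $x$, such that*

$$f(x;\beta)=g_x\!\left(\tfrac12\kappa_x\|\Pi\beta\|^2+c_x^T\beta\right)\tag{3}$$

*for some numbers $\kappa_x$, vectors $c_x\in\operatorname{range}\Pi$ and functions $g_x$ of one variable.*

Taking $\kappa_x=0$ gives linear regression and generalized linear models with fixed features. Taking $\kappa_x\ne0$ gives radial units such as $\exp(-\|\beta-x\|^2)$.

### 3.1 WHICH MODELS ARE AFFECTED BY MOMENTUM

**Theorem 1** (Dichotomy). *Let $f$ be an analytic model, let $2\le n\le m-3$, and let $A$ and $B$ be distinct methods.*

*(i) If $f$ is a single neuron, then $\Phi_A=\Phi_B$ on every regular problem.*

*(ii) Otherwise $\Phi_A\ne\Phi_B$ on almost every regular problem.*

**Remark.** If one pair of distinct methods agrees on a set of regular problems of positive measure, then the model has the form (3) on the whole parameter space, and every pair agrees. For any other model, momentum is not equivalent to a change of learning rate, and HB is not equivalent to NAG. The null set in (ii) depends on $A$ and $B$. The theorem therefore concerns hyper-parameters fixed in advance, not a schedule fitted to an individual problem.

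#### 3.1.1 COMPARISON OF THE LEARNED FUNCTIONS

Different parameters may represent the same function. The next theorem rules this out as an explanation of the difference.

**Theorem 2** (The predictions differ). *Let $f$ be an analytic model, let $2\le n\le m-3$, and let $A$ and $B$ be distinct methods. Assume one of the following.*

*(a) The model is $f(x;a,w)=a^Th(x;w)$ with $\beta=(a,w)$. For some $w$ the vectors $h(x;w)$, $x\in\mathcal X$, span at least three dimensions, and $h$ is not independent of $w$.*

*(b) The model has $m=D$ and is not a single neuron.*

*Then, for almost every regular problem $\pi$ and almost every test input $x$,*

$$f\big(x;\Phi_A(\pi)\big)\ne f\big(x;\Phi_B(\pi)\big).$$

If $h$ is independent of $w$, the model in (a) is linear and the methods agree by Theorem 1(i). In this class, therefore, *momentum changes the learned function exactly when the features are trained*.

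The condition $m\ge n+3$ holds, for instance, if the last hidden layer can compute $n+3$ linearly independent functions. The diagonal linear network $(u\odot u-v\odot v)^Tx$ has $m=d$. It takes the form (a) after the orthogonal change of variables $(a,w)=(u+v,u-v)/\sqrt2$.

#### 3.1.2 COMPARISON OF THE TEST ERRORS

Let $\mathcal S$ be the open set of pairs $(X,\beta_0)$ for which the spectrum of $K$ lies in $(0,\min(\Lambda_A,\Lambda_B))$.

**Corollary 1** (Neither method dominates). *Under the assumptions of Theorem 2, the following holds for almost every $(X,\beta_0,x)\in\mathcal S\times\mathcal X$. Generate the training and test labels with the teacher $\beta_0+\varepsilon\zeta$, where $\zeta$ has a density that is symmetric about the origin. As $\varepsilon\to0$, the probability that both methods converge and $A$ has the smaller squared error at $x$ tends to $1/2$.*

Lyu & Zhu (2024) found that momentum can either help or harm a diagonal network. Corollary 1 shows that both outcomes occur throughout the class of Theorem 2. For nearby teachers, a higher probability of success must come from an asymmetry in their distribution.

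### 3.2 THE LIMIT POINT NEAR INTERPOLATION

Put $\gamma_k=\eta_k/(1-\mu)$. For $0<\lambda<\Lambda$, run the method on the scalar loss $\lambda\beta^2/2$ from $\beta_0=1$. Let $s_k(\lambda)=\beta_k+\nu p_k$ be the points at which it evaluates the gradient. We call

$$\sigma(\lambda)=2\lambda\sum_{k\ge0}\gamma_k\,s_k(\lambda)^2\tag{4}$$

the *symbol* of the method.

**Proposition 2** (Second-order expansion). *Let $(X,\beta_0)\in\mathcal S$, and choose the labels so that $R(\beta_0)=\varepsilon r$. Then*

$$\Phi_A=\beta_0-\varepsilon J^TK^{-1}r+\varepsilon^2Q_A(r)+O(\varepsilon^3),$$

*where $Q_A$ is a vector-valued quadratic form whose coefficients are analytic on $\mathcal S$. The difference $Q_A-Q_B$ takes values in $\ker J$. If $Kr=\lambda r$, then*

$$Q_A(r)-Q_B(r)=-\frac{\sigma_A(\lambda)-\sigma_B(\lambda)}{4\lambda^2}\,P\,\nabla\big(r^TKr\big).\tag{5}$$

*All matrices are evaluated at $\beta_0$, and $r$ is held fixed in the gradient.*

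**Remark.** The scalar factor in (5) depends only on the two methods and on $\lambda$. The vector factor does not depend on the methods. Because of this separation, agreement of a single pair of methods constrains the model.

### 3.3 EFFECTS OF HYPER-PARAMETERS

**Proposition 3** (The symbol separates methods). *For a constant learning rate,*

$$\sigma(\lambda)=\frac{1+c_0\lambda}{(1+c_1\lambda)(1-\lambda/\Lambda)},\qquad c_0=\frac{\eta\,[2\mu-\nu(1-\mu)^2]}{(1+\mu)(1-\mu)^2},\qquad c_1=\frac{\eta\nu}{1-\mu}.\tag{6}$$

*For any two distinct methods, $\sigma_A-\sigma_B$ is a nonzero rational function.*

Differentiating (6) gives $\sigma'(0)=\alpha/(1-\mu)$, where

$$\alpha=\frac{\eta(1+\mu)}{2(1-\mu)}\ \text{ for HB},\qquad \alpha=\frac{\eta(1-\mu+2\mu^2)}{2(1-\mu)}\ \text{ for NAG}.$$

These are the coefficients of the continuous-time models of Kovachki & Stuart (2021) used by Lyu & Zhu (2024). The slope of the symbol can be matched by retuning GD, but the whole symbol cannot. The full symbol also separates HB from NAG sharply. As $\mu\to1$ with $\eta\lambda\in(0,4/3)$ fixed, it grows like $(1-\mu)^{-2}$ for HB and like $(1-\mu)^{-1}$ for NAG.

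**Corollary 2** (The mean effect of momentum). *In Proposition 2, let $r$ be uniform on $\{-1,1\}^n$, and let $\Psi'(\lambda)=(\sigma_A(\lambda)-\sigma_B(\lambda))/\lambda^2$. Then*

$$\mathbb E[\Phi_A-\Phi_B]=-\tfrac{\varepsilon^2}{4}\,P\,\nabla\operatorname{tr}\Psi(K)+O(\varepsilon^4).\tag{7}$$

*In particular, let GD have the constant learning rate $\eta/(1+\mu)$, so that it has the same threshold $\Lambda$ as HB. Then*

$$\mathbb E[\Phi_{\rm HB}-\Phi_{\rm GD}]=-\frac{\varepsilon^2\mu}{(1-\mu)^2\Lambda}\,P\,\nabla\log\det\!\big(K(\Lambda I-K)^{-1}\big)+O(\varepsilon^4).\tag{8}$$

For a diagonal linear network, $K=\frac4nX\operatorname{diag}(u\odot u+v\odot v)X^T$, and the gradient of $\xi_j=u_jv_j$ lies in $\ker J$. By (7), the mean difference in $\xi_j$ has leading term

$$-\frac{4\varepsilon^2}{n}\,\xi_j\,X_{\cdot j}^T\Psi'(K)X_{\cdot j}.$$

In the comparison (8) we have $\Psi'>0$, so momentum shrinks $\xi_j$. This is the initialization mitigation effect of Lyu & Zhu (2024). Near interpolation, (8) is its counterpart for an arbitrary analytic model.

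## 4 CONCLUSION

For analytic models with $2\le n\le m-3$, the insensitivity of linear regression to momentum extends to single neurons and no further. On almost every regular problem for any other model, distinct methods reach different interpolators. Under the assumptions of Theorem 2, they also learn different functions.

We have not treated ReLU networks, mini-batches, problems that are not regular, or the nearly determined cases $n=m-2$ and $n=m-1$. Away from interpolation, we prove that the difference is nonzero but do not estimate its size. We also do not know whether Theorem 2 holds for every model that is not a single neuron.

## APPENDIX

Appendix A proves Proposition 1. Appendix B proves the results of Sections 3.2 and 3.3. Appendix C proves the two theorems and Corollary 1.

## DETAILED COMPARISON TO RELATED WORKS

**Comparison to Lyu & Zhu (2024), Papazov et al. (2024) and Lyu et al. (2025).** These works describe the limit of a continuous-time model of momentum on diagonal linear networks through a regularizer that depends on the trajectory. For that architecture, they give more information about the selected solution than we do. Our results concern the discrete iteration and classify the architectures on which the limit changes.

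**Comparison to Dherin & Rosca (2024).** For one fixed loss, they show that GD stays on the gradient flow trajectory for all learning rates exactly in regions where $\nabla^2L\,\nabla L=0$. We require only equal endpoints, for one pair of methods, and we let the data vary.

**Comparison to Yi & You (2026).** They give complete lists of conserved quantities for linear networks, ReLU networks and transformers. For linear networks and transformers, they show that HB and NAG keep different ones. We compare the limits and the learned functions of two methods on the same problem, and we deduce the form of the model from their agreement.

## A PROOF OF PROPOSITION 1

Put $q_k=\beta_k+\nu p_k$ and $b_k=\beta_k+\frac{\mu}{1-\mu}p_k$. By (2),

$$b_{k+1}=b_k-\gamma_k\nabla L(q_k),\qquad b_0=\beta_0.\tag{9}$$

### A.1 ANALYTIC DEPENDENCE

Suppose that the method converges to a stable interpolator $\beta_*$, and put $J_*=J(\beta_*)$. Extend the iteration holomorphically to complex data and states near this limit. Consider steps at which $\eta_k=\eta$, and let $z_k=(R(\beta_k),p_k)$. One step reads

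$$p_{k+1}=\mu p_k-\eta J_*^T\big(R(\beta_k)+\nu J_*p_k\big)+o(1)\|z_k\|,$$

$$R(\beta_{k+1})=R(\beta_k)+J_*p_{k+1}+o(1)\|z_k\|.$$

Here $o(1)$ tends to zero as the neighborhood shrinks.

The linear part multiplies the component of $p_k$ in $\ker J_*$ by $\mu$. Consider next the components of $(R,J_*p)$ along an eigenvector of $K(\beta_*)$ with eigenvalue $\lambda$. On them, the linear part has characteristic polynomial

$$\chi(t)=t^2-\big(1+\mu-(1+\nu)\eta\lambda\big)t+\mu-\nu\eta\lambda .$$

For $0<\lambda<\Lambda$ we have $\chi(1)>0$, $\chi(-1)>0$ and $\chi(0)<1$. Both roots therefore lie in the open unit disc. In a suitable norm and a small enough neighborhood, $\|z_{k+1}\|\le\varrho\|z_k\|$ with $\varrho<1$.

Since $\beta_{k+1}-\beta_k=p_{k+1}$, an orbit that enters a still smaller neighborhood never leaves the larger one. It converges geometrically to an interpolator. The given orbit enters the smaller neighborhood after finitely many steps, and so do the orbits of all nearby complex problems.

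Thus the iterates are holomorphic functions of the problem that converge uniformly, and their limit is holomorphic. For nearby real problems the limit is real and close to $\beta_*$, hence stable. This proves (i). ∎

### A.2 SMALL LEARNING RATES

Let $\beta_*$ be the limit of gradient flow, and let $\mathcal C$ be the closure of its trajectory. The set $\{(X,y)\}\times\mathcal C$ is compact and connected, and it contains both $\pi$ and a trivial problem. It suffices to show that each method converges to a stable interpolator on a fixed connected neighborhood of this set, once $\bar\eta$ is small. The constants below do not depend on the learning rates.

*Near $\beta_*$.* Put $\rho_k=\|R(b_k)\|$, and note that $\|q_k-b_k\|\le C\|p_k\|$. By (9),

$$R(b_{k+1})=R(b_k)-\gamma_k\bar JJ(q_k)^TR(q_k),$$

where $\bar J$ is the average of $J$ on the segment $[b_k,b_{k+1}]$. Suppose that the data are close to $(X,y)$, that $(b_k,p_k)$ lies in a small ball around $(\beta_*,0)$, and that $\bar\eta$ is small. Then $\bar JJ(q_k)^T$ is close to the positive definite matrix $K(\beta_*)$. Hence

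$$\rho_{k+1}\le(1-c\gamma_k)\rho_k+C\gamma_k\|p_k\|,\qquad \|p_{k+1}\|\le\mu\|p_k\|+C\gamma_k(\rho_k+\|p_k\|).$$

For small $\bar\eta$, the quantity $E_k=\rho_k+\frac{c}{2C}\|p_k\|$ satisfies $E_{k+1}\le(1-c\gamma_k/2)E_k$. It follows that $\|b_{k+1}-b_k\|\le C'(E_k-E_{k+1})$. Also $\sum_k\gamma_k=\infty$.

Hence there is $\delta>0$ such that any run with sufficiently close data that reaches $\|b_k-\beta_*\|+\|p_k\|<\delta$ stays in the ball and converges to an interpolator. This interpolator is stable when $\bar\eta$ is small.

*Reaching this region.* Choose $T$ such that the flow from every point of $\mathcal C$ is within $\delta/2$ of $\beta_*$ at all times $t\ge T$. While the iterates remain in a fixed compact neighborhood of $\mathcal C$, we have $\|p_k\|=O(\bar\eta)$. So (9) is Euler's scheme for gradient flow, with an error $O(\bar\eta)$ in the vector field.

By Gronwall's inequality, it follows the flow up to time $T+1$ as closely as we wish, provided that $\bar\eta$ and the perturbation of the problem are small. The run therefore reaches the required region. ∎

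## B THE EXPANSION AND THE SYMBOL

### B.1 PROOF OF PROPOSITION 2

Analyticity follows from Proposition 1(i). Summing (9) gives

$$\Phi_A-\beta_0=-\sum_k\gamma_k\nabla L(q_k).\tag{10}$$

By Appendix A.1, this series converges uniformly for small complex $\varepsilon$, so it may be expanded term by term. Applied to the scalar loss, the same identity gives $\sum_k\gamma_ks_k=1/\lambda$.

Let $Kr=\lambda r$. At $\varepsilon=0$ all iterates equal $\beta_0$. Linearizing (2) gives

$$q_k=\beta_0+\varepsilon\,\frac{s_k-1}{\lambda}J^Tr+O(\varepsilon^2),\qquad R(q_k)=\varepsilon s_kr+O(\varepsilon^2).$$

Since $s_k\to0$, this yields the stated first-order term for eigenvectors, and hence for all $r$ by linearity.

Let $H=\nabla^2(r^TR)$ at $\beta_0$. Since $r^TKr=\|\nabla(r^TR)\|^2$, we have $HJ^Tr=\frac12\nabla(r^TKr)$. Using $\nabla L(q_k)=J(q_k)^TR(q_k)$ and $PJ^T=0$, we obtain

$$P\nabla L(q_k)=\varepsilon^2\,\frac{s_k(s_k-1)}{2\lambda}\,P\nabla(r^TKr)+O(\varepsilon^3).$$

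Inserting this in (10) gives

$$PQ_A(r)=\frac{2-\sigma_A(\lambda)}{4\lambda^2}\,P\nabla(r^TKr).$$

Finally, for any $r$, the second-order term of $R(\Phi_A)=0$ is

$$JQ_A(r)=-\tfrac12\,\partial_\beta^2R\big[J^TK^{-1}r,\,J^TK^{-1}r\big].$$

This does not depend on the method. Hence $Q_A-Q_B=P(Q_A-Q_B)$, and (5) follows. ∎

### B.2 PROOF OF PROPOSITION 3

*Constant learning rates.* Put $\tau=\eta\lambda$. The scalar iteration is

$$p_{k+1}=\mu p_k-\tau s_k,\qquad \beta_{k+1}=\beta_k+p_{k+1},\qquad \beta_k=s_k-\nu p_k.$$

Let $S=\sum s_k^2$, $U=\sum p_k^2$ and $W=\sum s_kp_k$. We sum the square of the first recursion, and we sum both forms of

$$\beta_{k+1}^2-\beta_k^2=2\beta_{k+1}p_{k+1}-p_{k+1}^2=2\beta_kp_{k+1}+p_{k+1}^2.$$

This gives three linear equations:

$$(1-\mu^2)U=\tau^2S-2\mu\tau W,\qquad 2W=(1+2\nu)U-1,$$

$$2\tau S=1+2(\mu+\nu\tau)W+(1-2\mu\nu)U.$$

With $\Delta=(1-\mu+\nu\tau)\big(2(1+\mu)-(1+2\nu)\tau\big)$, their solution is

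$$U=\frac{\tau(1+\mu-\nu\tau)}{\Delta},\qquad \tau S=\frac{(1+\mu)(1-\mu)^2+\tau\,[2\mu-\nu(1-\mu)^2]}{\Delta}.$$

Since $\sigma=2\tau S/(1-\mu)$, this proves (6).

For HB and NAG,

$$c_0-c_1=\frac{2\eta\,[\mu-\nu(1-\mu)]}{(1+\mu)(1-\mu)^2}>0.\tag{11}$$

For GD, $c_0=c_1=0$. Thus no nonconstant factor cancels in (6), and the symbol determines $c_0$, $c_1$ and $\Lambda$. These determine the method:

- For GD, $c_0=c_1=0$.
- For HB, $c_1=0$ and $c_0\Lambda=4\mu/(1-\mu)^2>0$.
- For NAG, $c_1\Lambda=\frac{2\mu}{1+2\mu}\cdot\frac{1+\mu}{1-\mu}>0$.

The last two expressions are strictly increasing in $\mu$. So $\mu$ is determined, and then $\Lambda$ determines $\eta$.

*GD with a schedule.* Here $s_{k+1}=(1-\eta_k\lambda)s_k$. Suppose that $\eta_k=\eta$ for $k\ge N$. Summing $s_k^2-s_{k+1}^2$ gives

$$\sigma(\lambda)=1+\lambda^2\sum_{k<N}\eta_k^2s_k(\lambda)^2+s_N(\lambda)^2\frac{\eta\lambda}{2-\eta\lambda}.$$

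This function is rational, and its only possible finite pole is $2/\eta=1/\sigma'(0)$. The symbol of HB or NAG has a pole at $\Lambda$, whereas $\sigma'(0)=c_0-c_1+1/\Lambda>1/\Lambda$ by (11). The symbols therefore differ. ∎

### B.3 PROOF OF COROLLARY 2

The Taylor series of $\Phi_A-\Phi_B$ in $\varepsilon r$ starts at degree two, and its cubic term has mean zero. Since $\mathbb E[rr^T]=I$, the mean of the quadratic term is its sum over an orthonormal eigenbasis $r_1,\dots,r_n$ of $K$. Equation (7) follows from (5) and

$$\nabla\operatorname{tr}\Psi(K)=\sum_i\Psi'(\lambda_i)\nabla(r_i^TKr_i).$$

For HB and GD with the same threshold, (6) gives $\sigma_{\rm HB}-\sigma_{\rm GD}=\frac{4\mu}{(1-\mu)^2}\frac{\lambda}{\Lambda-\lambda}$. We may thus take $\Psi(\lambda)=\frac{4\mu}{(1-\mu)^2\Lambda}\log\frac{\lambda}{\Lambda-\lambda}$, which gives (8). ∎

## C PROOFS FOR SECTION 3.1

**Proof sketch.** If two distinct methods agree, then by (5) the eigenvalues of $K$ are constant along the manifolds of interpolators. Comparing overlapping training sets turns this into identities that involve only one or two inputs (Appendix C.1). The one-input identity makes the level sets of $f(x;\cdot)$ hyperplanes, spheres or cylinders. The two-input identity forces a common projection $\Pi$ (Appendix C.2). For Theorem 2 we obtain weaker identities, which we expand in the output weights (Appendix C.3).

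Throughout, $A$ and $B$ are distinct and $2\le n\le m-3$.

### C.1 FROM EQUAL LIMITS TO KERNEL IDENTITIES

**Lemma 1.** *Let $g$ be analytic on $\mathbb R^D$. Suppose that the quadratic form $\nabla g^T(Q_A-Q_B)$ vanishes on a nonempty open set $O\subset\mathcal S$. Then, for $j=1,2$ and all $(X,\beta)$ with $K$ invertible,*

$$\nabla g^TP\,\nabla\operatorname{tr}K^j=0.$$

*Proof.* Fix $X$, and consider the $\beta$ with $(X,\beta)\in O$. On an open dense subset, the number of distinct eigenvalues of $K$ is locally constant. There each distinct eigenvalue $\lambda(\beta)$ is smooth, and $\nabla\lambda=\nabla(r^TKr)$ for each of its unit eigenvectors $r$. By (5),

$$\big(\sigma_A(\lambda)-\sigma_B(\lambda)\big)\,\nabla g^TP\nabla\lambda=0.$$

Suppose that the second factor is nonzero at some point. Nearby, $\lambda$ then takes values in the zero set of $\sigma_A-\sigma_B$, which is finite by Proposition 3. So $\lambda$ is locally constant and the second factor vanishes, a contradiction.

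Summing over the eigenvalues and using continuity proves the claim on $O$. After multiplication by $\det K$, its left side is analytic on the connected set $\mathcal X^n\times\mathbb R^D$. It therefore vanishes identically. ∎

The next lemma uses a small case of Gottlieb's (1966) theorem on inclusion matrices. We include a proof.

**Lemma 2.** *Let $v_1,\dots,v_{n+3}$ be linearly independent, and let $t\in\{1,2\}$. Let vectors $\omega_S$ be indexed by the $t$-element subsets of $\{1,\dots,n+3\}$. Suppose that*

$$\sum_{S\subset I}\omega_S\in\operatorname{span}\{v_i:i\in I\}\quad\text{whenever }|I|=n.$$

*Then $\omega_S\in\operatorname{span}\{v_i:i\in S\}$ for every $S$.*

*Proof.* Fix an index $l$, and work modulo $\operatorname{span}\{v_i:i\ne l\}$. Use only the remaining $n+2$ indices. The sum over each of their $n$-element subsets is then zero.

If $t=1$, exchanging one index shows that all $\omega_i$ are equal. Hence they vanish.

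If $t=2$, let $\Sigma$ be the sum over all pairs, and let $\Sigma_i=\sum_{j\ne i}\omega_{ij}$. Adding all the equations gives $\binom n2\Sigma=0$. The subset that omits $i$ and $j$ then gives $\omega_{ij}=\Sigma_i+\Sigma_j$. Summing this over $j\ne i$ gives $\Sigma_i=n\Sigma_i$. As $n\ge2$, all $\Sigma_i$ and all $\omega_{ij}$ vanish.

We have shown that $\omega_S\in\operatorname{span}\{v_i:i\ne l\}$ for every $l\notin S$. Intersecting these spaces proves the lemma. ∎

Define $\Gamma(x,x';z)=\phi(z)^T\nabla\Theta(x,x')$.

**Proposition 4.**

*(a) Suppose that $Q_A=Q_B$ on a nonempty open subset of $\mathcal S$. Then, for all $\beta,x,x'$,*

$$\nabla\Theta(x,x)\wedge\phi(x)=0,\qquad \nabla\Theta(x,x')\wedge\phi(x)\wedge\phi(x')=0.\tag{12}$$

*(b) Suppose that, on a nonempty open subset of $\mathcal S$, $\phi(z)^T(Q_A-Q_B)=0$ for all $z\in\mathcal X$. Then, for all $\beta,x,x'$, the following hold as relations between functions on $\mathcal X$:*

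$$\Gamma(x,x;\cdot)\wedge\Theta(x,\cdot)=0,\qquad \Gamma(x,x';\cdot)\wedge\Theta(x,\cdot)\wedge\Theta(x',\cdot)=0.\tag{13}$$

*If also $m=D$, then (12) holds.*

*Proof.* Let $P'$ be the identity in case (a), and the orthogonal projection onto $V_\beta$ in case (b). Apply Lemma 1 to the coordinate functions in case (a), and to the functions $f(z;\cdot)$ in case (b). This gives $P'P\nabla\operatorname{tr}K^j=0$. The range of $I-P$ is spanned by the $\phi(x_i)$, which $P'$ fixes. Hence, whenever $K$ is invertible,

$$P'\nabla\operatorname{tr}K^j\in\operatorname{span}\{\phi(x_1),\dots,\phi(x_n)\},\qquad j=1,2.\tag{14}$$

Since $m\ge n+3$, the vectors $\phi(z_1),\dots,\phi(z_{n+3})$ are independent on an open dense set of $(\beta,z_1,\dots,z_{n+3})$. At such a point, (14) holds for every $n$-element subset of the $z_i$. Write $\Theta_{ij}=\Theta(z_i,z_j)$. For each subset,

$$n\operatorname{tr}K=\sum_i\Theta_{ii},\qquad n^2\operatorname{tr}K^2=\sum_i\Theta_{ii}^2+2\sum_{i<j}\Theta_{ij}^2.$$

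Lemma 2 with $t=1$ gives $P'\nabla\Theta_{ii}\in\mathbb R\phi(z_i)$. We may therefore drop the diagonal terms of $\operatorname{tr}K^2$ in (14). Lemma 2 with $t=2$ then gives

$$\Theta_{12}\,P'\nabla\Theta_{12}\in\operatorname{span}\{\phi(z_1),\phi(z_2)\}.$$

The factor $\Theta_{12}$ is nonzero on an open dense set.

In case (a), this proves (12) on a dense set. In case (b), taking inner products with $\phi(z)$ proves (13) on a dense set. If $m=D$, then $P'=I$ for an open dense set of $\beta$, so we also get (12). Each of these relations says that certain determinants vanish, so it extends everywhere by continuity. ∎

### C.2 PROOF OF THEOREM 1

We use the following classical result; see Cecil & Ryan (2015, Chapter 3).

**Theorem** (Levi-Civita, Segre). *A connected hypersurface in $\mathbb R^D$ with constant principal curvatures is an open subset of a hyperplane, a round sphere or a spherical cylinder.*

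Spheres and spherical cylinders are the sets $\{\beta:\|\Pi\beta-c\|=\rho\}$, where $\Pi$ is an orthogonal projection of rank at least two, $c\in\operatorname{range}\Pi$ and $\rho>0$.

The next lemma is an analytic version of a known fact: in Euclidean space, transnormal functions have isoparametric level sets (Wang, 1987).

**Lemma 3.** *Let $g$ be a nonconstant analytic function on $\mathbb R^D$ with $\nabla\|\nabla g\|^2\wedge\nabla g=0$. Then one of the following holds on all of $\mathbb R^D$:*

- *$\nabla g\wedge c=0$ for a fixed vector $c\ne0$;*
- *$\nabla g\wedge(\Pi\beta-c)=0$ for an orthogonal projection $\Pi$ of rank at least two and some $c\in\operatorname{range}\Pi$.*

*Proof.* Work near a point where $\nabla g\ne0$, and put $N=\nabla g/\|\nabla g\|$. By hypothesis, $\|\nabla g\|$ is locally a function of $g$. Also $\nabla^2g\,N$ is parallel to $N$, so the integral curves of $N$ are straight lines.

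Let $\mathcal M$ be a small connected piece of a level set. Along every normal line of $\mathcal M$, the function $g$ solves the same scalar initial value problem. Hence there is a single function $\psi$, with $\psi(0)\ne0$, such that

$$\nabla g\big(u+tN(u)\big)=\psi(t)N(u)\qquad\text{for }u\in\mathcal M\text{ and small }t.$$

Evaluating along one normal line extends $\psi$ analytically to $\mathbb R$. By analyticity in $t$, the identity then holds for all real $t$.

Differentiate it in $u$ along a principal direction $e$, with $dN(e)=\kappa e$:

$$(1+t\kappa)\,\nabla^2g\big(u+tN(u)\big)\,e=\kappa\,\psi(t)\,e.$$

If $\kappa\ne0$, taking $t=-1/\kappa$ gives $\psi(-1/\kappa)=0$. The zeros of $\psi$ are countable. The ordered principal curvatures are thus continuous functions on $\mathcal M$ with countable range, so they are constant.

By the theorem of Levi-Civita and Segre, one of the two asserted identities holds on the open set swept out by the normal lines near $\mathcal M$. By analyticity it holds everywhere. ∎

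**Proposition 5.** *If (12) holds, then $f$ is a single neuron.*

*Proof.* By the first identity in (12), Lemma 3 applies to each nonconstant $f(x;\cdot)$. Take two inputs $x,x'$ for which its second alternative holds, with vector fields $e=\Pi\beta-c$ and $e'=\Pi'\beta-c'$. We first show that $\Pi$ and $\Pi'$ commute.

On an open dense set, $\phi(x)=se$ and $\phi(x')=s'e'$ with $s,s'\ne0$. Locally $f(x;\cdot)$ is a function of $\|e\|^2$, and hence so is $s$. Thus $\nabla s$ is parallel to $e$, and likewise $\nabla s'$ is parallel to $e'$. Since $\Theta(x,x')=ss'\,e^Te'$, the second identity in (12) gives

$$(\Pi e'+\Pi'e)\wedge e\wedge e'=0.$$

This is a polynomial identity in $\beta$. Its part of degree three is

$$(\Pi\Pi'+\Pi'\Pi)\beta\wedge\Pi\beta\wedge\Pi'\beta=0.\tag{15}$$

Suppose that the projections do not commute. The restriction of $\Pi\Pi'$ to $\operatorname{range}\Pi$ is symmetric, with spectrum in $[0,1]$. It has an eigenvalue $\rho\in(0,1)$, since otherwise $\Pi'$ would preserve $\operatorname{range}\Pi$. Let $u$ be a corresponding eigenvector.

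The vectors $u$ and $\Pi'u$ span a plane. Both projections preserve this plane and its orthogonal complement. As $\Pi$ has rank at least two, there is a nonzero $u_\perp\in\operatorname{range}\Pi$ orthogonal to $u$, and hence to the plane.

Take $\beta=\Pi'u-\rho u+u_\perp$. Then $\Pi\beta=u_\perp$. The components in the plane of the other two vectors in (15) are $\rho(1-\rho)u$ and $(1-\rho)\Pi'u$. The three vectors are therefore independent, which contradicts (15).

Commuting orthogonal projections can be diagonalized simultaneously, so only finitely many projections $\Pi$ occur. For each of them, let $Z_\Pi$ be the set of $x$ for which some nonzero $(\kappa,c)\in\mathbb R\times\operatorname{range}\Pi$ satisfies

$$\nabla f(x;\beta)\wedge(\kappa\Pi\beta+c)=0\quad\text{for all }\beta.\tag{16}$$

Define $Z_0$ in the same way, with $\Pi=I$ and $\kappa=0$. It contains every $x$ for which $f(x;\cdot)$ is constant. These finitely many sets cover $\mathcal X$.

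Condition (16) is a homogeneous linear system in $(\kappa,c)$ with coefficients analytic in $x$. It has a nonzero solution exactly when all its maximal minors vanish. Each of our sets is therefore null or equal to $\mathcal X$, so one of them equals $\mathcal X$.

For that set, (16) says that $f(x;\cdot)$ is locally constant on the regular level sets of $\frac12\kappa_x\|\Pi\beta\|^2+c_x^T\beta$. These level sets are connected, because $\kappa_x=0$ or $\Pi$ has rank at least two. By continuity, $f(x;\cdot)$ is also constant on the singular level set, if there is one. This gives (3). ∎

**Proof of Theorem 1(i).** Let $f$ have the form (3), and put $e_x(\beta)=\kappa_x\Pi\beta+c_x$. Where $e_x(\beta)\ne0$, the vector $\phi(x)$ is a multiple of $e_x(\beta)$. Where $e_x(\beta)=0$, the function $f(x;\cdot)$ is even about $\beta$, so $\phi(x)=0$.

Consider a problem close to a trivial regular problem. Since $K$ is invertible at $\beta_0$, the space $W=\operatorname{range}J(\beta_0)^T$ is spanned by the vectors $e_{x_i}(\beta_0)$. It lies in $\operatorname{range}\Pi$. For $\beta\in\beta_0+W$,

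$$e_{x_i}(\beta)=e_{x_i}(\beta_0)+\kappa_{x_i}(\beta-\beta_0)\in W.$$

By induction, the iterates of both methods stay in $\beta_0+W$. Thus $\Phi_A-\Phi_B=J(\beta_0)^Tt$ for some $t\in\mathbb R^n$.

Both limits are close to $\beta_0$, by continuity. Let $\bar J$ be the average of $J$ on the segment between them. Then

$$0=R(\Phi_A)-R(\Phi_B)=\bar JJ(\beta_0)^Tt.$$

The matrix $\bar JJ(\beta_0)^T$ is close to $K$, so $t=0$. Every connected component of the set of regular problems contains a trivial problem. The equality $\Phi_A=\Phi_B$ therefore extends to each component by analyticity. ∎

**Proof of Theorem 1(ii).** Suppose that $\Phi_A=\Phi_B$ on a set of regular problems of positive measure. There are countably many components, so by analyticity equality holds on an entire component. That component contains a neighborhood of a trivial problem. Hence $Q_A=Q_B$ on a nonempty open subset of $\mathcal S$. By Propositions 4(a) and 5, $f$ is a single neuron. ∎

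### C.3 PROOF OF THEOREM 2

**Proposition 6.** *Let $f(x;a,w)=a^Th(x;w)$, and suppose that the features span at least three dimensions for some $w$. If (13) holds, then $h$ is independent of $w$.*

*Proof.* Write $G(x)=\partial_wh(x;w)$, so that $\phi(x)=(h(x),G(x)^Ta)$. Then $\Theta=\Theta_0+\Theta_1$, where

$$\Theta_0(x,x')=h(x)^Th(x'),\qquad \Theta_1(x,x')=a^TG(x)G(x')^Ta.$$

Differentiation gives

$$\Gamma(x,x';z)=a^TT(x,x';z)+a^TG(z)\nabla_w\Theta_1(x,x'),\tag{17}$$

where

$$T(x,x';z)=\big[G(x)G(x')^T+G(x')G(x)^T\big]h(z)+G(z)\big[G(x)^Th(x')+G(x')^Th(x)\big].$$

The two terms of (17) have degrees one and three in $a$.

Until Step 4, fix $w$ such that $E=\operatorname{span}\{h(x):x\in\mathcal X\}$ has dimension $\ell\ge3$. Such $w$ form an open dense set. Extend $h$ and $G$ linearly, and $T$ trilinearly, to formal finite linear combinations of inputs.

In (13), replace $a$ by $ta$, divide by $t$, and let $t\to0$. If $h(x)$ and $h(x')$ are independent, we find that $a^TT(x,x';\cdot)$ is a linear combination of $\Theta_0(x,\cdot)$ and $\Theta_0(x',\cdot)$. The same holds if $x=x'$ and $h(x)\ne0$. As $a$ is arbitrary, in both cases

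$$T(x,x';\zeta)=0\quad\text{for every formal combination }\zeta\text{ with }h(\zeta)\perp h(x),h(x').\tag{18}$$

*Step 1: there is a bilinear map $M$ on $E\times E$ with $M(h(\omega),h(\omega'))=G(\omega)^Th(\omega')$.*

We must show that $h(\zeta)=0$ implies $G(\zeta)^Th(\omega)=0$. If $h(\zeta)=0$, then (18) holds for a dense set of pairs $x,x'$. By continuity and linearity it holds for all pairs of formal combinations. In particular,

$$0=T(\zeta,\omega;\zeta)=G(\zeta)G(\zeta)^Th(\omega).$$

Taking the inner product with $h(\omega)$ proves the claim.

*Step 2: for a nonempty open set of $e\in E$, the hyperplane $e^\perp\cap E$ has a basis $h(x_1),\dots,h(x_{\ell-1})$.*

By induction on $j$, we construct $e\in E\setminus\{0\}$ and $x_1,\dots,x_j$ such that the $h(x_i)$ are independent and $e^Th$ vanishes at each $x_i$ with nonzero gradient in $x$. For $j=0$, any $e\ne0$ will do.

Let $j<\ell-1$. Choose $e'\in E$ independent of $e$ and orthogonal to $h(x_1),\dots,h(x_j)$. By analyticity, the ratio $s(x)=e'^Th(x)/e^Th(x)$ is not constant on any open subset of its domain. Its values at points with $\nabla_xs\ne0$ therefore include an interval.

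Choose such a point $x_{j+1}$, and replace $e$ by $e'-s(x_{j+1})e$. The new function vanishes at $x_1,\dots,x_{j+1}$, and its gradient at $x_{j+1}$ is nonzero. Its gradient at each earlier point vanishes for at most one value of $s(x_{j+1})$, and we avoid these values. The vector $h(x_{j+1})$ is independent of the earlier features, since it is not orthogonal to the old $e$.

When $j=\ell-1$, the implicit function theorem shows that the zeros persist under small changes of $e$. Their features remain independent, which proves the claim.

*Step 3: $M=0$.*

Take $e=h(\zeta)$ in the open set of Step 2. Any $v\in e^\perp\cap E$ equals $h(\omega)$ for a combination $\omega$ of $x_1,\dots,x_{\ell-1}$. By (18), $e^TT(\omega,\omega;\zeta)=0$. Explicitly,

$$\|M(v,e)\|^2+M(e,e)^TM(v,v)=0.\tag{19}$$

Substituting $v=\|e\|^2u-(e^Tu)e$ turns this into a polynomial identity in $(e,u)$. So (19) holds for all orthogonal $e,v\in E$.

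Let $e_1,e_2\in E$ be orthonormal, and write $M_{ij}=M(e_i,e_j)$. By (19),

$$\|M_{12}\|^2=\|M_{21}\|^2=-M_{11}^TM_{22}.$$

Now apply (19) to the vectors $e_1+e_2$ and $e_1-e_2$ in both orders, and add. This gives

$$\|M_{11}\|^2+\|M_{22}\|^2=2M_{12}^TM_{21}\le-2M_{11}^TM_{22}.$$

Thus $M_{11}=-M_{22}$. Since $\ell\ge3$, we can add a third orthonormal vector and obtain $M_{11}=-M_{22}=M_{33}=-M_{11}$. Hence $M_{11}=0$, and then $M_{12}=0$. As the pair $e_1,e_2$ was arbitrary, $M=0$.

*Step 4: $G=0$.*

By Step 3 and continuity, $G(x)^Th(x')=0$ for all $w,x,x'$. Consequently $T=0$, the kernel $\Theta_0$ is independent of $\beta$, and $\Gamma$ is homogeneous of degree three in $a$.

Fix $x$, and write $H[a]=\sum_ia_i\nabla_w^2h_i(x)$. By (17),

$$\Gamma(x,x;x)=2\,a^TG\,H[a]\,G^Ta.$$

Differentiating $G^Th=0$ gives $H[h]=-G^TG$. Replacing $a$ by $a+h(x)$ leaves $G^Ta$ unchanged, so it changes $\Gamma(x,x;x)$ by $-2\|GG^Ta\|^2$.

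Suppose that $G$ is not identically zero. Then neither is $\Gamma(x,x;x)$, so it is nonzero on an open dense set of $(\beta,x)$. At such a point, apply the first relation in (13) with $ta$ in place of $a$. It shows that $\Theta_0(x,\cdot)+t^2\Theta_1(x,\cdot)$ is a multiple of $\Gamma(x,x;\cdot)$ for every $t\ne0$. Hence

$$\Theta_0(x,\cdot)\ \text{ and }\ \Theta(x,\cdot)\ \text{ are both multiples of }\ \Gamma(x,x;\cdot).\tag{20}$$

It follows that $\Theta(x,z)\Theta_0(x,x)=\Theta(x,x)\Theta_0(x,z)$ identically. Exchange $x$ and $z$, compare the two identities, and cancel the nonzero analytic function $\Theta_0(x,z)$. This gives

$$\Theta(x,x)\Theta_0(z,z)=\Theta(z,z)\Theta_0(x,x).$$

Thus $\Theta(x,x)=\rho(\beta)\Theta_0(x,x)$ for an analytic function $\rho$, and

$$\Gamma(x,x;z)=\Theta_0(x,x)\,\phi(z)^T\nabla\rho.$$

Choose $\beta$ such that (20) holds for a dense set of $x$. All the functions $\Theta_0(x,\cdot)$ are then multiples of the single function $\phi(\cdot)^T\nabla\rho$. So the kernel $\Theta_0$ has rank at most one. This is impossible, since its rank is $\ell\ge3$. Therefore $G=0$. ∎

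**Proof of Theorem 2.** Suppose that the predictions agree on a set of $(\pi,x)$ of positive measure. By analyticity, they agree for all $x$ on an entire component of the set of regular problems. Expanding near a trivial problem in that component gives the hypothesis of Proposition 4(b).

That hypothesis is impossible under either assumption of the theorem. Under (a), it gives (13), and Proposition 6 makes $h$ independent of $w$. Under (b), it gives (12), and Proposition 5 makes $f$ a single neuron. The set where the predictions agree is therefore null, and Fubini's theorem completes the proof. ∎

### C.4 PROOF OF COROLLARY 1

The quadratic form $q(r)=\phi(x)^T(Q_A-Q_B)(r)$ has coefficients analytic on $\mathcal S\times\mathcal X$. We have just shown that the hypothesis of Proposition 4(b) fails. Hence $q$ is a nonzero form for almost every $(X,\beta_0,x)$. Fix such a point. Since $Q_A-Q_B$ takes values in $\ker J$, we also have $P\phi(x)\ne0$.

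For fixed $\zeta$, the initial residual is $-\varepsilon J\zeta+O(\varepsilon^2)$, and both methods converge when $\varepsilon$ is small. Let $\delta_A$ and $\delta_B$ be their signed errors at $x$. Proposition 2 gives

$$\delta_A+\delta_B=-2\varepsilon\,\phi(x)^TP\zeta+O(\varepsilon^2),\qquad \delta_A-\delta_B=\varepsilon^2q(J\zeta)+O(\varepsilon^3).$$

Therefore

$$\delta_A^2-\delta_B^2=-2\varepsilon^3\big(\phi(x)^TP\zeta\big)\,q(J\zeta)+O(\varepsilon^4).$$

As $J$ is onto, the leading coefficient is a nonzero odd polynomial in $\zeta$. It is almost surely nonzero, and by symmetry it has each sign with probability $1/2$. Dominated convergence gives the result. ∎
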